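# Output-Feedback LQG Control under Distributed Uncertainty: Periodic Controllers Can Beat the $H^\infty$ Margin, and the Optimal Margin Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time-invariant linear plant whose noise law may depart from a nominal Gaussian, at each time step, by a relative entropy that grows quadratically with the state and the input. The robustness margin measures how fast this allowance may grow while the worst-case quadratic cost per step stays bounded.

When each constraint is imposed in expectation, affine controllers do as well as any others on every horizon. The margin is then the supremum of a reciprocal weighted $\ell^2$ gain over periodic controllers and periodic weights. With state feedback this supremum equals the $H^\infty$ margin. With noisy output feedback it can be larger by an arbitrary factor, even for a first-order plant.

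Our main result is that, for every $\varepsilon>0$, the output-feedback margin is NP-hard to approximate within a factor $2^{b^{1-\varepsilon}}$, where $b$ is the bit length of the data. This holds with all causal controllers allowed, and whether the constraints are imposed in expectation or along every path. It also holds for deterministic plants with a single unstructured, norm-bounded, time-varying uncertainty.

**Keywords:** Robustness; Stochastic systems; Relative entropy; Output feedback; Periodic control; Computational complexity.

## 1 Introduction

The Linear Quadratic Gaussian (LQG) controller comes with no guarantee against modeling errors [5]. Distributionally robust control responds by optimizing against the least favorable noise law in an ambiguity set. Petersen, James and Dupuis [14] define this set through one relative entropy bound on the whole noise trajectory. The bound grows with the signals in the loop, so it also covers errors in the plant matrices. The resulting controller is risk-sensitive, and the amount of uncertainty it tolerates is governed by an $H^\infty$ norm.

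Falconi, Ferrante and Zorzi [7] argue that a single budget is too pessimistic, because the adversary may spend it whenever it likes. Their D$^2$-LQG problem has one constraint per time step, and their state-feedback design has one Lagrange multiplier per time step. They leave output feedback open. Two questions arise:

1. How much more uncertainty can a controller tolerate once the budget is distributed in time?
2. Can the best such level be computed, as it can for a single budget?

For output feedback and fixed ambiguity sets, optimality of linear or affine policies has been proved with uncorrelated noises [19], with independent noises [8], and with one Wasserstein ball on the trajectory [13]. For radii that depend on the state and the input, [8] gives an approximation scheme.

Classical robust control offers evidence in both directions. Against unstructured dynamic uncertainty, time-varying and nonlinear controllers do not improve on time-invariant ones [15, 16]. Likewise, quadratic stabilization under norm-bounded time-varying uncertainty reduces to $H^\infty$ control [10]. On the other hand, periodic controllers enlarge the margin against a constant unknown gain [11], and nonlinear state feedback can outperform linear feedback under time-varying parameters [1].

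This paper answers both questions. When the constraints hold in expectation, we characterize the margin exactly. Distributing the budget then gains nothing under state feedback and can gain an arbitrary factor under output feedback. The reason is that a controller can act at some instants, which enlarges the ambiguity set there, and take its measurements at the others.

The main idea of the paper is that the choice of these instants can encode a satisfiability problem. From a Boolean formula we build a time-invariant plant. If the formula is satisfiable, a periodic linear controller has a very large margin. If it is not, every causal controller has a small one. The hardness results known to us in linear robust control, such as [2, 9], use a structured uncertainty or a restricted class of controllers. Here there is one unstructured uncertainty and the controller is unrestricted.

Section 2 formulates the problem. Section 3 bounds the worst-case performance of a periodic controller, and Section 4 characterizes the margin. Section 5 exhibits the gain over $H^\infty$ design. Section 6 proves the hardness theorem, which Section 7 extends to norm-bounded uncertainty. Section 8 concludes. Standard tools are collected in the Appendix.

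### Notation

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced norm. We write $\mathcal R(\cdot\|\cdot)$ for relative entropy and $\tilde{\mathbf E}$ for expectation under a law $\tilde f$. Given positive weights $\lambda_t$, we set $\|a\|_\lambda^2=\sum_{t\ge0}\lambda_t|a_t|^2$. The norm $\|T\|_\lambda$ of an operator uses these weights on both input and output.

## 2 Problem formulation

Consider the plant
$$
x_{t+1}=Ax_t+Bu_t+v_t,\qquad y_{t+1}=Cx_{t+1}+e_t,\qquad z_t=E_1x_t+E_2u_t, \tag{1}
$$
with $x_t\in\mathbf R^n$, known initial state $\bar x_0$, and $y_0=C\bar x_0$. We treat two information patterns.

- *Output feedback:* $(v_t,e_t)=\operatorname{diag}(V^{1/2},W^{1/2})\,w_t$, with $V\succ0$ and $W\succ0$.
- *State feedback:* $C=I$, $e_t=0$ and $v_t=V^{1/2}w_t$, with $V\succ 0$.

Nominally, the $w_t\in\mathbf R^q$ are independent with law $\mathcal N(0,I)$. A controller $\pi$ is any sequence of measurable maps $u_t=\pi_t(y_0,\dots,y_t)$.

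The adversary selects the joint law $\tilde f$ of $w=(w_0,\dots,w_N)$. Let $\tilde f_t$ be the conditional law of $w_t$ given $w_0,\dots,w_{t-1}$, and let $\mathcal R_t=\mathcal R(\tilde f_t\|\mathcal N(0,I))$. For a given controller, both $\mathcal R_t$ and $z_t$ are functions of $w_0,\dots,w_{t-1}$.

Fix $d>0$. For $\rho>0$, the *pathwise* and the *mean* constraints require, for every $t$,
$$
\mathcal R_t\le d+\tfrac12\rho^2|z_t|^2\quad\text{almost surely}, \tag{P}
$$
$$
\tilde{\mathbf E}\,\mathcal R_t\le d+\tfrac12\rho^2\,\tilde{\mathbf E}|z_t|^2 . \tag{M}
$$
The cost is
$$
J_N(\pi,\tilde f)=\tilde{\mathbf E}\Big[\sum_{t=0}^N\big(|x_t|^2+|u_t|^2\big)+|x_{N+1}|^2\Big].
$$

We call $\rho$ *sustainable* if $\inf_\pi\sup_{\tilde f}J_N=O(N)$ for every $\bar x_0$, where the supremum is over the laws admissible for $\pi$. The margins $\rho_{\rm path}$ and $\rho_{\rm mean}$ are the suprema of the sustainable values under (P) and (M), with $\sup\emptyset=0$. Any positive definite cost weights give the same margins. Since (P) implies (M), we have $\rho_{\rm mean}\le\rho_{\rm path}$.

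A *periodic controller* $K$ is a finite-dimensional linear controller with periodic coefficients. It is *stabilizing* if the closed loop is exponentially stable. In that case $T_K$ denotes the map $w\mapsto z$ with zero initial conditions. The $H^\infty$ margin is
$$
\rho_\infty=\sup\{1/\|T_K\|_\infty:\ K\text{ linear, time-invariant and stabilizing}\}.
$$

**Remark 1.** Under state feedback, (P) is the ambiguity set of [7], with constant $d$ and a scale factor $\rho$. The Riccati recursion of [7] uses deterministic multipliers, so it also bounds the cost under (M). Its identification with the value under (P) moves a minimum through an expectation, which in general yields only an inequality. We therefore keep the two constraints apart. No result of [7] is used below.

## 3 Worst performance analysis

We first fix the controller.

**Theorem 3.1.** *Let $K$ be a stabilizing periodic controller and $\lambda$ a positive periodic sequence. If $\rho\|T_K\|_\lambda<1$, then the worst-case cost of $K$ under (M) is $O(N)$ for every $\bar x_0$.*

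*Proof.* Let $\tilde f$ satisfy (M). By induction on $t$ and Lemma A.1, each $\tilde{\mathbf E}\mathcal R_t$ is finite and all signals are square integrable. The same lemma gives $w=\xi+m$, where $\xi$ has the nominal law and $\tilde{\mathbf E}|m_t|^2\le2\tilde{\mathbf E}\mathcal R_t$.

For a random sequence $a$, write $[a]=(\tilde{\mathbf E}\sum_{t\le N}\lambda_t|a_t|^2)^{1/2}$. By stability, the response to $\bar x_0$ and $\xi$ has size $O(\sqrt N)$ in this norm. Hence, for a constant $c$ independent of $N\ge1$ and $\tilde f$,
$$
[z]\le c\sqrt N+\|T_K\|_\lambda\,[m],\qquad [m]\le c\sqrt N+\rho\,[z].
$$
It follows that $[m]=O(\sqrt N)$. Stability then gives $J_N=O(N)$. ∎

Taking $\lambda$ constant shows that $\rho_\infty\le\rho_{\rm mean}$.

## 4 Distributionally robust control policy

Under (M), the condition of Theorem 3.1 loses nothing, even against nonlinear controllers.

**Theorem 4.1 (Optimal policy and margin).** *Under (M), and for either information pattern, the following hold.*

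*(a) For every $N$ and $\bar x_0$, the value $\inf_\pi\sup_{\tilde f}J_N$ is unchanged if $\pi$ is restricted to affine controllers.*

*(b) The margin is*
$$
\rho_{\rm mean}=\sup_{K,\lambda}\ \frac1{\|T_K\|_\lambda}, \tag{2}
$$
*where $K$ ranges over stabilizing periodic controllers and $\lambda$ over positive periodic sequences. Controllers with $n$ states suffice.*

The proof rests on two lemmas. The first adapts the comparison of affine policies with Gaussian laws used in [8, 13, 19]. Our ambiguity set depends on the controller, so we extract the multipliers before changing the controller.

**Lemma 4.1.** *Let $\pi$ have finite worst-case cost $J^\star$ under (M). Then some affine controller has worst-case cost at most $J^\star$. If $\bar x_0=0$, there are also $\lambda_0,\dots,\lambda_N>0$ with $2d\sum_t\lambda_t\le J^\star$, and a linear causal controller, such that for every deterministic $w$*
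$$
\sum_{t=0}^N\big(|x_t|^2+\lambda_t\rho^2|z_t|^2\big)+|x_{N+1}|^2\le\sum_{t=0}^N\lambda_t|w_t|^2 . \tag{3}
$$

*Proof.* Identify each nondegenerate Gaussian law of $w$ with the second moment matrix $M$ of $(1,w)$. These matrices form a convex set $\mathcal G$. Let $r_t(M)$ be the value of $\tilde{\mathbf E}\mathcal R_t$ under this law, and put
$$
g_t(\pi,M)=2r_t(M)-2d-\rho^2\,\tilde{\mathbf E}|z_t|^2 .
$$

*Multipliers.* By Lemma A.2, a finite mixture of Gaussian laws is admissible whenever the corresponding averages of the $g_t$ are nonpositive. Also, any Gaussian law mixed with the nominal one at a small enough weight is admissible, since then $\tilde{\mathbf E}\mathcal R_t\le d$. Therefore $J_N(\pi,M)$ and $g_t(\pi,M)$ are finite.

The nominal law has $g_t\le-2d$. Apply Lemma A.3 to the convex hull of the vectors $(J_N,g_0,\dots,g_N)$. It gives $\lambda_t\ge0$ with
$$
\mathcal L(\pi,M):=J_N(\pi,M)-\sum_t\lambda_tg_t(\pi,M)\le J^\star\qquad\text{for all }M\in\mathcal G .
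$$
At the nominal law this gives $2d\sum_t\lambda_t\le J^\star$.

*Reduction to an affine controller.* Let $\tilde y$ be the output of (1) with $u=0$. Causal functions of $y$ and of $\tilde y$ describe the same controllers, and this correspondence preserves affinity.

Fix $M\in\mathcal G$ and project each $u_t$ orthogonally onto the affine functions of $w$. Under a Gaussian law, $w$ is an affine function of $\tilde y_0,\dots,\tilde y_t$ plus a centered vector independent of them. The projection of $u_t$ is therefore affine in $\tilde y_0,\dots,\tilde y_t$. With this new input, $x$ and $z$ are replaced by their projections, so $\mathcal L$ does not increase. Thus
$$
\min_{\pi'\text{ affine}}\mathcal L(\pi',M)\le J^\star\qquad\text{for all }M\in\mathcal G. \tag{4}
$$

Regard affine controllers as maps $w\mapsto u$. They form a finite-dimensional space, on which $\mathcal L(\cdot,M)$ is convex, continuous and coercive. By Lemma A.2, $\mathcal L(\pi',\cdot)$ is concave. For $M_1,\dots,M_j\in\mathcal G$, Lemma A.4 and (4) give
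$$
\min_{\pi'}\max_i\mathcal L(\pi',M_i)=\max_\nu\min_{\pi'}\sum_i\nu_i\mathcal L(\pi',M_i)\le\sup_\nu\min_{\pi'}\mathcal L\Big(\pi',\sum_i\nu_iM_i\Big)\le J^\star,
$$
where $\nu$ ranges over the simplex. The compact sets $\{\pi':\mathcal L(\pi',M)\le J^\star\}$ thus have the finite intersection property. Let $\pi'$ lie in all of them.

Now let $\tilde f$ be any law admissible for $\pi'$. By induction on $t$, it has finite relative entropy and finite second moments, so its moment matrix $M$ lies in $\mathcal G$. Lemma A.2 gives $\tilde{\mathbf E}\mathcal R_t\ge r_t(M)$, hence $g_t(\pi',M)\le0$. Therefore
$$
J_N(\pi',\tilde f)=J_N(\pi',M)\le\mathcal L(\pi',M)\le J^\star .
$$

*The gain bound.* Let $\bar x_0=0$ and fix a deterministic $w$. Apply $\mathcal L(\pi',M)\le J^\star$ to the law $\mathcal N(sw,I)$, for which $2r_t=s^2|w_t|^2$. Dividing by $s^2$ and letting $s\to\infty$ gives (3) for the linear part of $\pi'$. Finally, (3) forces $\lambda_t>0$, because $w_t$ alone can make $x_{t+1}\neq0$. ∎

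The second lemma cuts a periodic controller out of a long finite-horizon one. For given periodic weights, the sufficiency of $n$ states is known from time-varying $H^\infty$ theory [6]. We obtain it along the way.

**Lemma 4.2.** *Let $\rho$ be sustainable under (M). Then there are a stabilizing periodic controller with state $\zeta\in\mathbf R^n$, periodic weights $\lambda_t>0$, and periodic positive definite quadratic forms $P_t$, such that*
$$
P_{t+1}(x_{t+1},\zeta_{t+1})+\tfrac12|x_t|^2+\lambda_t\rho^2|z_t|^2\le P_t(x_t,\zeta_t)+\lambda_t|w_t|^2 \tag{5}
$$
*for all $x_t,\zeta_t,w_t$. Under state feedback the controller is static and $\zeta$ is absent.*

*Proof.* Take $\bar x_0=0$ and apply Lemma 4.1 with $J^\star\le cN$. We treat output feedback first.

*A storage function.* Let $h_t=(y_1,\dots,y_t)$. Since $V,W\succ0$, every pair $(x_t,h_t)$ is reachable for $t\ge1$. Define $S_t(x,h)$ as the supremum, over $w_t,\dots,w_N$, of
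$$
\sum_{s=t}^N\big(|x_s|^2+\lambda_s\rho^2|z_s|^2-\lambda_s|w_s|^2\big)+|x_{N+1}|^2,
$$
starting from $(x,h)$.

By (3), $S_t(x,h)$ is at most the weighted noise energy needed to reach $(x,h)$. It is therefore finite, and so it is a quadratic form. The pair $(x,0)$ can be reached using $w_{t-1}$ alone. Hence, with $c'$ depending only on the plant,
$$
S_t(x,h)\ge|x|^2,\qquad S_t(x,0)\le c'\lambda_{t-1}|x|^2. \tag{6}
$$
The definition also gives
$$
S_{t+1}(x_{t+1},h_{t+1})+|x_t|^2+\lambda_t\rho^2|z_t|^2\le S_t(x_t,h_t)+\lambda_t|w_t|^2 . \tag{7}
$$

*Reduction to $n$ states.* Write $S_t(x,h)=|F_tx+G_th|^2$, and let $\Pi_t$ be the orthogonal projector onto the range of $G_t$. Put $X_t=(F_t^\top(I-\Pi_t)F_t)^{1/2}$. Take the polar decomposition $\Pi_tF_t=U_tZ_t$, where $Z_t\succeq0$ is $n\times n$ and $U_t$ is a partial isometry with the same range as $\Pi_tF_t$. Define
$$
\hat S_t(x,\zeta)=|X_tx|^2+|Z_tx+\zeta|^2,\qquad\zeta\in\mathbf R^n .
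$$
Since $S_t(x,h)=|X_tx|^2+|U_tZ_tx+G_th|^2$, we have
$$
\hat S_t(x,U_t^\top G_th)\le S_t(x,h),\qquad S_t(x,G_t^\dagger U_t\zeta)\le\hat S_t(x,\zeta),
$$
where $\dagger$ denotes the pseudoinverse.

Consider the controller that stores only $\zeta_t$. It forms $h=G_t^\dagger U_t\zeta_t$ and applies the input that the original controller assigns to the record $h$. It then sets $\zeta_{t+1}=U_{t+1}^\top G_{t+1}(h,y_{t+1})$. By the last two inequalities, it satisfies (7) with $\hat S$ in place of $S$. Moreover, (6) gives
$$
X_t^2\succeq I,\qquad X_t^2+Z_t^2\preceq c'\lambda_{t-1}I .
$$

*Closing the period.* At least $N/2$ of the times $t\in\{1,\dots,N\}$ satisfy $\lambda_{t-1}\le c/d$. At these times $(X_t,Z_t)$ lies in a compact set independent of $N$. Given $\delta\in(0,1)$ and $N$ large, two such times $t_1<t_2$ therefore satisfy
$$
\|X_{t_1}-X_{t_2}\|\le\delta,\qquad \|Z_{t_1}-Z_{t_2}\|\le\delta .
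$$
By convexity,
$$
|Z_{t_1}x+(1-\delta)\zeta|^2\le(1-\delta)|Z_{t_2}x+\zeta|^2+\delta^{-1}\big|(Z_{t_1}-(1-\delta)Z_{t_2})x\big|^2 .
$$
The last term is $O(\delta)|x|^2$, uniformly in $N$. The same is true of $|X_{t_1}x|^2-(1-\delta)|X_{t_2}x|^2$. For small $\delta$ we obtain
$$
\hat S_{t_1}(x,(1-\delta)\zeta)-\tfrac12|x|^2\le(1-\delta)\,\hat S_{t_2}(x,\zeta). \tag{8}
$$

Repeat the controller and the weights of the steps $t_1,\dots,t_2-1$ periodically, multiplying $\zeta$ by $1-\delta$ at the end of each period. Set $P_{t_1}=\hat S_{t_1}-\frac12|x|^2$, and $P_t=\hat S_t$ for $t_1<t<t_2$. These forms are positive definite, and (7) and (8) give (5). When $w=0$, the storage contracts by the factor $1-\delta$ in each period, so the controller is stabilizing.

*State feedback.* Here the record $h_t$ ends with $x_t$, and every record is reachable. Let $\hat S_t(x)=|X_tx|^2$ be the minimum of $S_t$ over records ending with $x$. Choose a minimizing record linearly in $x$ and apply the input assigned to it. This static controller satisfies (7) with $\hat S$, and $I\preceq X_t^2\preceq c'\lambda_{t-1}I$. The period is closed as above, without $\zeta$. ∎

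*Proof of Theorem 4.1.* Part (a) is the first claim of Lemma 4.1. In (2), the inequality $\ge$ is Theorem 3.1. Conversely, if $\rho$ is sustainable, summing (5) from zero initial conditions gives $\rho\|T_K\|_\lambda\le1$. ∎

**Corollary 4.1 (State feedback).** *Under state feedback, $\rho_{\rm mean}=\rho_\infty$ for all $E_1$ and $E_2$.*

*Proof.* Let $\rho$ be sustainable, and let $u_t=-K_tx_t$ be the controller of Lemma 4.2. Identify $P_t$ with its matrix, and put $Y_t=P_t^{-1}$, $\mu_t=1/\lambda_t$ and
$$
\Theta=\begin{bmatrix}A&B\\ \rho E_1&\rho E_2\\ I&0\end{bmatrix},\qquad
\Sigma_t=\begin{bmatrix}I\\-K_t\end{bmatrix}Y_t\begin{bmatrix}I\\-K_t\end{bmatrix}^\top .
$$
A matrix and its transpose have the same norm, so (5) is equivalent to
$$
\Theta\Sigma_t\Theta^\top+\operatorname{diag}(\mu_tV,0,0)\preceq\operatorname{diag}(Y_{t+1},\mu_tI,2I). \tag{9}
$$

The averages $\bar\Sigma,\bar Y,\bar\mu$ over one period satisfy the same inequality. With $\bar K=-\bar\Sigma_{21}\bar Y^{-1}$, a Schur complement shows that $\bar\Sigma\succeq[I;-\bar K]\,\bar Y\,[I;-\bar K]^\top$. Hence (9), and with it (5), holds for the constant data $\bar K,\bar Y,\bar\mu$.

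It follows that $A-B\bar K$ is stable and $\rho\|T_{\bar K}\|_\infty\le1$. Thus $\rho_{\rm mean}\le\rho_\infty$. The reverse inequality was noted after Theorem 3.1. ∎

**Remark 2.** With positive definite cost weights, the bound of [7] therefore cannot be $O(N)$ for all initial states when $\rho>\rho_\infty$, however its multipliers vary in time. The corollary makes no claim about $\rho_{\rm path}$.

## 5 The benefit of periodic output feedback

Corollary 4.1 fails under output feedback. This is easiest to see when the radius depends on the input alone, as in the example of [7, Section 6]. The construction is in the spirit of the periodic compensators of [11].

**Proposition 5.1.** *Consider output feedback with $E_1=0$ and $(A,C)$ observable. Let the matrix $K_0$ make $A^n(A-BK_0)$ stable, and put*
$$
\gamma=\big\|E_2K_0\big(\mathsf zI-A^n(A-BK_0)\big)^{-1}A^nV^{1/2}\big\|_\infty .
$$
*Then $\rho_{\rm mean}\ge1/\gamma$, whatever $W$ is.*

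*Proof.* Call the multiples of $n+1$ active and the other times idle. Set $u_t=0$ at idle times, so that $z_t=0$ there.

At an active time $t$, observability yields a linear function $\hat x_t$ of $y_{t-n+1},\dots,y_t$ whose error $\hat x_t-x_t$ is linear in $w_{t-n},\dots,w_{t-1}$. These noises all belong to idle times. Set $u_t=-K_0\hat x_t$.

This controller $K$ is stabilizing, and its gain from the noises at active times to $z$ is $\gamma$. Give weight $1$ to active times and weight $\Lambda$ to idle times. Then $\|T_K\|_\lambda\le\gamma+O(\Lambda^{-1/2})$. Let $\Lambda\to\infty$ and use Theorem 3.1. ∎

**Example.** For $\epsilon>0$, take
$$
x_{t+1}=2x_t+u_t+v_t,\qquad y_{t+1}=\epsilon x_{t+1}+e_t,\qquad z_t=u_t,\qquad V=W=1 .
$$
With $K_0=2$, Proposition 5.1 gives $\rho_{\rm mean}\ge1/4$.

For any stabilizing time-invariant controller, the complementary sensitivity $T$ satisfies $T(2)=1$, so $\|T\|_\infty\ge1$. On the unit circle, the transfer function from $e$ to $u$ has modulus $|T(\mathsf z)|\,|\mathsf z-2|/\epsilon$. Hence $\rho_\infty\le\epsilon$, and $\rho_{\rm mean}/\rho_\infty$ is unbounded as $\epsilon\to0$.

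## 6 Inapproximability of the margin

We now show that choosing when to measure and when to act is intractable in general. The radius will depend on the state alone, as in the basic model of [7].

**Theorem 6.1 (Hardness).** *Given a 3-CNF formula $\varphi$ and an integer $\Gamma\ge2$, one can construct, in time polynomial in $|\varphi|$ and $\log\Gamma$, an output-feedback plant (1) with rational data such that:*

- *if $\varphi$ is satisfiable, then $\rho_{\rm path}\ge\rho_{\rm mean}\ge\Gamma$;*
- *if $\varphi$ is unsatisfiable, then $\rho_{\rm mean}\le\rho_{\rm path}\le1$.*

*The plant has $A$ nilpotent, $E_2=0$, diagonal $V,W\succ0$, and dimensions independent of $\Gamma$. Consequently, for every $\varepsilon>0$, it is NP-hard to approximate either margin within a factor $2^{b^{1-\varepsilon}}$, where $b$ is the bit length of the data.*

We need three preliminary results: a coloring problem, and one estimate for each of the two cases.

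### 6.1 A translation-invariant coloring problem

Let $\mathcal S_1,\dots,\mathcal S_k$ be subsets of $\{0,\dots,L-1\}$, each containing $0$. An *edge* is a pair $(i,t)$, and its *slots* are the elements of $t+\mathcal S_i$. A coloring of a set of integers by $\{0,1\}$ is *proper* if every edge whose slots lie in the set receives both colors. For related hardness results on circulant graphs, see [3].

**Lemma 6.1.** *From $\varphi$ one can compute in polynomial time an integer $L=O(|\varphi|)$ and sets $\mathcal S_i$ with the following properties. If $\varphi$ is satisfiable, the integers have a proper coloring of period $L$. Otherwise, no interval of $2L$ integers has a proper coloring.*

*Proof.* Let the variables be $p_1,\dots,p_r$, and assume that no clause repeats a variable. Put $\ell=3r+2$ and $L=2\ell$. The first set is $\{0,\ell\}$. It forces a proper coloring $\chi$ to satisfy
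$$
\chi(t+\ell)=1-\chi(t). \tag{10}
$$

Under (10), one further set can forbid any pattern of colors $c_j$ at relative positions $s_j$. Indeed, let $\mathcal S=\{s_j+c_j\ell \bmod L\}$. Then $\chi=0$ on $t+\mathcal S$ exactly when the pattern occurs at $t$, and $\chi=1$ on $t+\mathcal S$ exactly when it occurs at $t+\ell$. We translate $\mathcal S$ so that its minimum is $0$.

We forbid the word $1010$. For each clause, we also forbid the pattern that has $1100$ at positions $-2,-1,0,1$ and, at position $3j-1$ for each variable $p_j$ of the clause, the value that makes its literal false.

Given a satisfying assignment, color $0,\dots,\ell-1$ by
$$
00\,p_1\,00\,p_2\cdots00\,p_r\,00
$$
and extend by (10). The word $101$ occurs only inside $11011$, so $1010$ does not occur. The word $1100$ occurs only at positions $-2,\dots,1$ modulo $L$. No clause pattern occurs there, so the coloring is proper.

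Conversely, a proper coloring of $2L$ consecutive integers extends by (10) to a proper periodic coloring of all integers. It avoids $1010$, and by (10) it avoids $0101$. Hence, of any two consecutive runs of equal colors, at least one is *long*, meaning of length at least two. By (10), long runs of both colors occur.

If $1100$ never occurred, a long run of ones would be followed by a short run of zeros, then by a long run of ones, and so on forever. This contradicts the periodic occurrence of long runs of zeros. So $1100$ occurs at some positions $t-2,\dots,t+1$, and $p_j=\chi(t+3j-1)$ satisfies $\varphi$. ∎

### 6.2 The plant

Fix $\eta\in(0,1]$. The plant has the following scalar signals:

- noises $\alpha^{i,s}$, for $1\le i\le k$ and $s\in\mathcal S_i$, and one further noise $\beta$;
- inputs $a^i$, and inputs $b^{i,s}$ for $s\in\mathcal S_i\setminus\{0\}$.

The state consists of one shift register of length $4L$ for each of these signals. The matrix $A$ shifts the registers, and $B$ writes each input into the first cell of its register. The noises $\alpha^{i,s}_t$ and $\beta_t$ are the components of $v_t$ that enter the first cells of their registers.

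Each $\alpha^{i,s}_t$ has nominal variance $1$. All other components of $v_t$ and $e_t$, including $\beta_t$, have variance $\eta^2$.

The matrices $C$ and $E_1$ read cells of the registers. When only the noises $\alpha$ and $\beta$ are present, the outputs are as follows, where $s\in\mathcal S_i\setminus\{0\}$:
$$
\begin{aligned}
y^{i,s}_{t+L}&=\alpha^{i,s}_{t+s}-\alpha^{i,0}_t, & y^{i,0}_{t+L+1}&=\alpha^{i,0}_t,\\
z^{i,s}_{t+4L+s}&=b^{i,s}_{t+L+1}, & z^{i,0}_{t+4L}&=\alpha^{i,0}_t-a^i_{t+L}-\sum_{s\ne0}b^{i,s}_{t+L+1},\\
z^\beta_t&=(\beta_{t-1},\dots,\beta_{t-4L}).
\end{aligned} \tag{11}
$$
All delays lie between $1$ and $4L$, so (11) defines constant matrices $C$ and $E_1$. The output $y$ does not depend on the inputs. Different edges use different noise samples, and
$$
\sum_{s\in\mathcal S_i}z^{i,s}_{t+4L+s}=\alpha^{i,0}_t-a^i_{t+L}. \tag{12}
$$

Thus, on each edge, the controller first estimates $\alpha^{i,0}_t$ from noise differences. It then learns its error and must spread that error over the slots of the edge, translated by $4L$.

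**Lemma 6.2.** *If the integers have a proper coloring $\chi$ of period $L$, then $\rho_{\rm mean}\ge\eta^{-1/2}/(120L^3)$.*

*Proof.* For each edge $(i,t)$ choose $s^-,s^+\in\mathcal S_i$, periodically in $t$, with $\chi(t+s^-)=0$ and $\chi(t+s^+)=1$. Define the controller $K$ by
$$
a^i_{t+L}=-y^{i,s^-}_{t+L}\quad\text{if }s^-\ne0,\qquad b^{i,s^+}_{t+L+1}=y^{i,0}_{t+L+1}-a^i_{t+L}\quad\text{if }s^+\ne0,
$$
with all other inputs zero. The closed loop has finite memory, so $K$ is stabilizing.

Write $T_K=T_0+\eta T_1$, where $T_0$ is the response to $\alpha$. Under $T_0$, the only nonzero output of the edge $(i,t)$ is
$$
z^{i,s^+}_{t+4L+s^+}=\alpha^{i,s^-}_{t+s^-}.
$$
So $T_0$ copies distinct samples from times of color $0$ to times of color $1$. Set $\lambda_t=1$ on color $0$ and $\lambda_t=\eta$ on color $1$. Then $\|T_0\|_\lambda\le\sqrt\eta$.

In the unweighted norm, the registers have gain at most $4L$ and the controller has gain at most $3$. Also $\|C\|,\|E_1\|\le\sqrt{2L}$. Hence
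$$
\|T_1\|\le\sqrt{2L}\cdot4L\,\big(1+3(4L\sqrt{2L}+1)\big)\le119L^3 .
$$
Since $\|T_1\|_\lambda\le\|T_1\|/\sqrt\eta$, we get $\|T_K\|_\lambda\le120L^3\sqrt\eta$. Theorem 3.1 completes the proof. ∎

**Lemma 6.3.** *If no interval of $2L$ integers has a proper coloring, then $\rho_0=8k^2L^3\eta^{-1/3}$ is not sustainable under (P).*

*Proof.* Fix any controller, and put $\kappa=\eta^{-1/3}\ge1$.

The adversary uses $w_t=\xi_t+m_t$, where $\xi$ is nominal noise. The shift $m_t$ depends on the past and on auxiliary random draws independent of $\xi$. If a planned shift would violate $|m_t|\le\rho_0|z_t|$, the adversary sets this and all later shifts to zero. The conditional law of $w_t$ is then a mixture of laws $\mathcal N(m,I)$ with $|m|\le\rho_0|z_t|$. By convexity of relative entropy, (P) holds.

*Removing the nominal noise.* Write $z_t=z^\circ_t+n_t$, where $n_t$ is the open-loop response to $\xi$ alone. Thus $z^\circ$ is the response to $\bar x_0$, the shifts and the inputs actually applied. Only $\alpha$ and $\beta$ will be shifted, so $z^\circ$ obeys (11) and (12) with the shifts in place of the noises. Call a time $t$ *$F$-loud* if $|z^\circ_t|\ge F$.

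Divide time into blocks of length $2L$, numbered from $0$. Round $j$ consists of blocks $5j,\dots,5j+4$. Put $F_j=4^jF_0$, and let $\Omega$ be the event that $|n_t|\le F_j/2$ throughout round $j$, for every $j$.

Since $A$ is nilpotent, $n_t$ has bounded second moments. By Chebyshev's inequality, $\Omega$ has probability at least $1/2$ for a large $F_0$ that depends only on the plant. Let $\bar x_0$ hold $F_0$ in the first cell of the $\beta$ register and zero elsewhere. Then every time in block $0$ is $F_0$-loud.

From now on, condition on a realization of $\xi$ in $\Omega$. At an $F$-loud time of round $j$, with $F\ge F_j$, every shift of norm at most $\rho_0F/2$ is allowed.

*An attack at level $F$.* Suppose that, before a block begins, the adversary knows a family of edges inside the block all of whose slots will be $F$-loud. For each edge $(i,t)$ of the family it draws $\theta$ uniformly from $[-g,g]$, independently, where $g=4kL^2\kappa F$. It adds this same $\theta$ to $\alpha^{i,s}_{t+s}$ for every $s\in\mathcal S_i$. It makes no shifts in the next block.

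At most $kL$ components are shifted at any time. Hence $|m_t|\le kLg=\rho_0F/2$, and the attack is allowed.

By (11), $\theta$ cancels from all measurements up to time $t+L$. Given the other draws, $a^i_{t+L}$ therefore does not depend on $\theta$. Consequently
$$
\Pr\big(|\theta-a^i_{t+L}|<L\kappa F\big)\le\frac{L\kappa F}{g}=\frac1{4kL}.
$$
A block contains at most $2kL$ edges. By (12), with probability at least $1/2$, every attacked edge has some $s\in\mathcal S_i$ with
$$
\big|(z^\circ)^{i,s}_{t+4L+s}\big|\ge\kappa F. \tag{13}
$$
We then say that the attack *succeeds*, and we *mark* the times $t+4L+s$ for which (13) holds.

The marked times lie two blocks after the attacked block. Their values in (13) are fixed at time $t+L+1$, so the marks are known before that later block begins. After a failed attack, the adversary stops shifting.

*One round.* Suppose that all of block $5j$ is $F_j$-loud because of a value stored in the $\beta$ register. The adversary proceeds in three steps.

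1. It attacks every edge inside block $5j$ at level $F_j$. On success, every edge inside block $5j+2$ has a marked slot. The division into marked and unmarked times cannot be a proper coloring. Hence some edge inside block $5j+2$ has all its slots marked.
2. It attacks that edge at level $\kappa F_j$. On success, some known time $\tau$ in block $5j+4$ is $\kappa^2F_j$-loud.
3. It shifts $\beta_\tau$ by $4F_j$. This requires $|m_\tau|=4F_j/\eta$, which is at most $\rho_0\kappa^2F_j/2$ because $\eta\rho_0\kappa^2=8k^2L^3\ge8$. The value stays in $z^\beta$ for $4L$ steps, so all of block $5j+5$ is $F_{j+1}$-loud.

Each round succeeds with conditional probability at least $1/4$. Removing the conditioning on $\xi$, we obtain
$$
\tilde{\mathbf E}|z_{10Lj}|^2\ \ge\ \tfrac12\cdot4^{-j}\,(F_j/2)^2=4^jF_0^2/8 .
$$
This bound does not depend on the controller. Since $z_t=E_1x_t$, the value $\inf_\pi\sup_{\tilde f}J_N$ grows exponentially in $N$. ∎

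*Proof of Theorem 6.1.* Apply Lemma 6.1 and build the plant with $\eta=(1000\,\Gamma k^2L^6)^{-6}$. Then $\rho_0$ is an integer.

If $\varphi$ is unsatisfiable, Lemma 6.3 gives $\rho_{\rm path}\le\rho_0$, since increasing $\rho$ only enlarges the ambiguity set. If $\varphi$ is satisfiable, Lemma 6.2 gives
$$
\frac{\rho_{\rm mean}}{\rho_0}\ge\frac{\eta^{-1/6}}{960k^2L^6}\ge\Gamma .
$$
Multiplying $E_1$ by $\rho_0$ divides both margins by $\rho_0$, which proves the two cases.

The bit length satisfies $b\le Q(|\varphi|)\log_2\Gamma$ for a fixed polynomial $Q\ge1$. We may assume $\varepsilon<1$. Let $\log_2\Gamma$ be the least integer exceeding $(2Q(|\varphi|))^{1/\varepsilon}$. The reduction then runs in polynomial time, and $(2^{b^{1-\varepsilon}})^2<\Gamma$. An approximation within the factor $2^{b^{1-\varepsilon}}$ therefore decides whether $\varphi$ is satisfiable. ∎

**Remark 3.** The controller of Lemma 6.2 is linear and periodic, while Lemma 6.3 covers every controller. The theorem therefore holds for any class of controllers that contains the periodic ones. In particular, unless P = NP, no polynomial-time search over time-varying multipliers approximates (2) within the stated factor for all output-feedback plants.

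## 7 Extension

The results carry over to the standard deterministic model of norm-bounded uncertainty [10]. In (1), let
$$
w_t=\Delta_tz_t,\qquad\|\Delta_t\|\le\rho,
$$
where the real matrices $\Delta_t$ are unstructured and vary arbitrarily. Let $\rho_\Delta$ be the supremum of the $\rho$ such that, for every $\bar x_0$, some causal controller keeps the state bounded for each sequence $\Delta_t$.

**Theorem 7.1.** *Under output feedback, $\rho_\Delta\ge\rho_{\rm mean}$. The plant of Theorem 6.1 has $\rho_\Delta\ge\Gamma$ if $\varphi$ is satisfiable, and $\rho_\Delta\le1$ otherwise. Hence, for every $\varepsilon>0$, it is NP-hard to approximate $\rho_\Delta$ within a factor $2^{b^{1-\varepsilon}}$.*

*Proof.* Let $\rho<\rho_{\rm mean}$. By (2), there are $K$ and $\lambda$ with $\rho\|T_K\|_\lambda<1$. On every finite horizon we have $\|w\|_\lambda\le\rho\|z\|_\lambda$ and $\|z\|_\lambda\le c|\bar x_0|+\|T_K\|_\lambda\|w\|_\lambda$. So $w$ is square summable and the state tends to zero. This proves the first claim and the satisfiable case.

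If $\varphi$ is unsatisfiable, run the adversary of Lemma 6.3 with $\xi=0$. Each attack succeeds with positive probability, so successful values of the draws can be chosen one attack after another. For the rescaled plant this gives an unbounded trajectory with $|w_t|\le|z_t|$. It is produced by $\Delta_t=w_tz_t^\top/|z_t|^2$, with $\Delta_t=0$ when $z_t=0$. ∎

## 8 Conclusions

We have studied what a time-invariant plant gains in robustness when the uncertainty budget is distributed in time.

1. Under the mean constraint, periodic linear controllers approach the optimal margin. With state feedback, that margin is the $H^\infty$ margin.
2. With output feedback, the margin can exceed the $H^\infty$ margin by any factor, under either constraint.
3. With output feedback, the margin is NP-hard to approximate within a factor $2^{b^{1-\varepsilon}}$, under either constraint and under norm-bounded time-varying uncertainty.

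We have not obtained a formula like (2) for the pathwise margin, and we do not know whether the supremum in (2) is attained. It would also be useful to find classes of output-feedback plants for which (2) can be computed efficiently.

## References

[1] F. Blanchini and A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44(4), 1999.

[2] V. D. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35(6), 1997.

[3] B. Codenotti, I. Gerace and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra Appl.*, 285, 1998.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] J. C. Doyle. Guaranteed margins for LQG regulators. *IEEE Trans. Automat. Control*, 23(4), 1978.

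[6] G. E. Dullerud and S. Lall. A new approach for analysis and synthesis of time-varying systems. *IEEE Trans. Automat. Control*, 44(8), 1999.

[7] L. Falconi, A. Ferrante and M. Zorzi. Distributionally robust LQG control under distributed uncertainty. *Automatica*, 2025. arXiv:2306.05227.

[8] M. Fochesato, L. Falconi, M. Zorzi, A. Ferrante and J. Lygeros. Distributionally robust LQG with Kullback–Leibler ambiguity sets. arXiv:2505.08370, 2025.

[9] M. Fu. The real structured singular value is hardly approximable. *IEEE Trans. Automat. Control*, 42(9), 1997.

[10] P. P. Khargonekar, I. R. Petersen and K. Zhou. Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory. *IEEE Trans. Automat. Control*, 35(3), 1990.

[11] P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control*, 30(11), 1985.

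[12] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[13] J. Nylöf, D. Kuhn, J. Lygeros and G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.

[14] I. R. Petersen, M. R. James and P. Dupuis. Minimax optimal control of stochastic uncertain systems with relative entropy constraints. *IEEE Trans. Automat. Control*, 45(3), 2000.

[15] K. Poolla and T. Ting. Nonlinear time-varying controllers for robust stabilization. *IEEE Trans. Automat. Control*, 32(3), 1987.

[16] J. S. Shamma and M. A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Automat. Control*, 36(7), 1991.

[17] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8(1), 1958.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6(3), 1996.

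[19] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit and D. Kuhn. Optimality of linear policies in distributionally robust linear quadratic control. arXiv:2508.11858, 2025.

## Appendix A Relative entropy and convex optimization

**Lemma A.1** ([18]). *If every $\tilde{\mathbf E}\mathcal R_t$ is finite, then $w$ can be coupled with independent $\mathcal N(0,I)$ vectors $\xi_t$ so that $\tilde{\mathbf E}|w_t-\xi_t|^2\le2\tilde{\mathbf E}\mathcal R_t$ for every $t$.*

This is Talagrand's Gaussian transportation inequality, applied successively to the conditional laws $\tilde f_t$.

**Lemma A.2.** *The map $\tilde f\mapsto\tilde{\mathbf E}\mathcal R_t$ is convex under mixtures. Suppose that $(1,w)$ has second moment matrix $M\succ0$. Let $\Xi_t(M)$ be the error covariance of the best affine prediction of $w_t$ from $w_0,\dots,w_{t-1}$. Then*
$$
\tilde{\mathbf E}\mathcal R_t\ \ge\ r_t(M)=\tfrac12\big(\tilde{\mathbf E}|w_t|^2-q-\ln\det\Xi_t(M)\big),
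$$
*with equality for the Gaussian law. The function $r_t$ is convex.*

The first claim follows from joint convexity of relative entropy, and the inequality from the maximum entropy property of Gaussian laws [4]. Convexity of $r_t$ holds because the Schur complement $\Xi_t$ is concave in $M$ and $\ln\det$ is concave and increasing.

**Lemma A.3** ([12, Chapter 8]). *Let $\mathcal C$ be a convex set of pairs $(J,g)\in\mathbf R\times\mathbf R^j$ that contains a pair with $g<0$ componentwise. Suppose that $J\le J^\star$ for every pair with $g\le0$. Then there is $\lambda\ge0$ such that $J-\lambda^\top g\le J^\star$ on $\mathcal C$.*

**Lemma A.4** ([17]). *Let $\mathcal X$ and $\mathcal Y$ be convex subsets of Euclidean spaces, with $\mathcal Y$ compact. If $f$ is continuous, convex on $\mathcal X$ and concave on $\mathcal Y$, then $\inf_{\mathcal X}\max_{\mathcal Y}f=\max_{\mathcal Y}\inf_{\mathcal X}f$.*
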